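\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\crit}{\chi_{\mathrm{crit}}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\begin{center}
{\Large\textbf{Local dimension of curved structures in spatial point distributions: curved contamination law, finite-sample calibration, and the sharp detectability threshold}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

The local covariance spectrum of a flat structure in a uniform background obeys the contamination law of Mwanza Lubukayi and Kabanga Ntolo. Counting its large eigenvalues recovers the dimension only above a critical contrast, equal to $16\pi$ for a filament in $\R^3$. We extend this theory to curved structures and determine the threshold that applies to all estimators. First, a curved contamination law: it holds on every manifold of positive reach, on and off the ridge, with non-uniform densities. We prove the conjectured consistency of the count on manifolds and show that curvature raises its threshold, to $16\pi(1+\frac{13}{2}\kappa^2w^2+o(w^2))$ for a filament of curvature $\kappa$ and width $w$. Second, a calibrated estimator that works below this threshold: under complete spatial randomness it reports a structure with probability at most $\alpha$, at every sample size and without simulation. Third, our main result, a sharp threshold. Consider a structure of dimension $1\le m<d$, bounded contrast and analyticity radius $R$, seen in a window of radius $\ell$ with $w\ll\ell\ll R$. Its dimension becomes recoverable when its Kullback--Leibler information, an explicit function of the contrast, crosses
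\[
(d-m)\sum_{k\ge1}\binom{m+k-1}{k}\log_+\frac{\ell^k}{R^{k-1}w}+\log\frac1\alpha .
\]
Above $1+\varepsilon$ times this value the estimator errs with exponentially small probability. Below $1-\varepsilon$ times this value no test of level $\alpha$ has worst-case power above $\alpha+\varepsilon$. The corresponding contrast tends to zero as the sampling density grows.

\bigskip
\noindent\textbf{Keywords:} spatial point processes; intrinsic dimension; clutter; reach; detection boundary; penalized likelihood; Remez inequality.

\section{Introduction}

\subsection{The contrast barrier}

A structure of dimension $m$, codimension $q=d-m$, width $w$ and surface density $\eta$, placed in a background of intensity $\rho_b$, has contrast $\chi=\eta/(\rho_bw^q)$. Mwanza Lubukayi and Kabanga Ntolo \cite[Theorem 6.2, Lemma 6.3]{MK} computed the Gaussian-weighted covariance on the ridge of a flat structure. They showed that the number of normalized eigenvalues above $1/2$ equals $m$ at some scale exactly when\footnote{This is the value given by Appendix A of \cite{MK}, and it agrees with the numerical values stated there. The prefactor in their displayed equation (13) is misprinted.}
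\begin{equation}\label{crit}
\chi>\crit(q)=\frac{q+2}{2}\left(\frac{4\pi(q+2)}{q}\right)^{q/2}.
\end{equation}
Two questions remain. The first is curvature, which \cite{MK} leaves as a conjecture. The second is whether \eqref{crit} limits the problem or only the eigenvalue count, since it does not improve with the number of points. The sequel \cite{KM} develops the null theory and does not revisit these classification results.

\subsection{This paper}

Several of our tools are established. Local covariances on curved manifolds are analysed in \cite{LMR,LON}. The log-Hessian of a Gaussian-smoothed manifold is expanded in \cite{GPVW,CLY,BD}, and Section 2 uses the same Laplace method. Code-length penalties come from Barron and Cover \cite{BC}, the entropy of analytic classes from Kolmogorov and Tikhomirov \cite{KT}, and the truncated second moment from minimax testing \cite{IS}.

The work closest to our main theorem concerns detection. Sharp constants are known for parametric shapes \cite{ADH05,W}, and rates are known for smooth filaments among uniform points \cite{ADH06}. For thin tubes in a sensor network, Arias-Castro, Cand\`es and Durand \cite[Section 2.2]{ACD} bound the threshold from above by the metric entropy of the class. Their lower bounds match in order of magnitude for parametric classes, and up to logarithms for H\"older curves. We show that for analytic structures the entropy gives the exact constant, even when the number of visible shape parameters is unbounded, and that identifying the dimension costs no more than detection. We know of no earlier result of either kind.

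Our contributions are as follows.
\begin{enumerate}
\item \textbf{Curved contamination law} (Theorems 2.1 and 2.2, Corollary 2.3). The law holds uniformly over manifolds of given reach, the curvature correction to \eqref{crit} is explicit, and the consistency conjecture of \cite{MK} is true.
\item \textbf{Calibrated estimator below $\crit$} (Theorem 3.2(a), (b)). It needs no knowledge of the width, shape, orientation or intensities, and its error exponent is optimal up to a constant factor.
\item \textbf{Sharp detectability threshold} (Theorem 3.2(c)). A lower bound for all procedures matches the estimator, constant included, in every dimension $1\le m\le d-1$.
\end{enumerate}

\section{The contamination law on curved manifolds}

Let $\varphi_\sigma$ be the density of $N(0,\sigma^2I_d)$, let $\lambda$ be an intensity, and put $L=\varphi_\sigma*\lambda$. The $\varphi_\sigma$-weighted covariance of $\lambda$ around $x$ satisfies the classical second-order Tweedie identity \cite[Proposition 2.1]{MK},
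\begin{equation}\label{tweedie}
\frac{\Sigma_\sigma(x)}{\sigma^2}=I_d+\sigma^2\left(\frac{\nabla^2L}{L}-\frac{\nabla L\,\nabla L^T}{L^2}\right).
\end{equation}
The \emph{count} is the number of eigenvalues of this matrix above $1/2$. We write $r=\sqrt{w^2+\sigma^2}$.

In this section $\M\subset\R^d$ is a closed $C^2$ submanifold without boundary, of dimension $1\le m\le d-1$ and reach at least $R_0$. The intensity is
\[
\lambda=\rho_b+\varphi_w*(\eta\vol_\M),
\]
where $\log\rho_b$ and $\log\eta$ are $R_0^{-1}$-Lipschitz functions. We use the following standard consequences of positive reach \cite{F,AL}, with constants depending only on $d$.

\begin{itemize}
\item[(G)] Near $z\in\M$, the manifold is the graph over the tangent ball $\{|t|\le cR_0\}$ of a map $F$ with $|F(t)|\le C|t|^2/R_0$ and $\|DF(t)\|\le C|t|/R_0$. The rest of $\M$ is at distance at least $cR_0$ from $z$. By covering, $\vol(\M\cap B(z,s))\le CR_0^m(1+s/R_0)^d$ for all $s>0$.
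\end{itemize}

\subsection{A uniform law on and off the ridge}

\hd{Theorem 2.1 (Curved contamination law).} For each $A>0$ there are $c,C>0$, depending only on $d$ and $A$, with the following property. Let $r\le cR_0$ and $x=z+u$, where $z\in\M$, $u$ is normal at $z$, and $|u|\le Ar$. Let $P_N$ be the normal projection at $z$, and define $p\in(0,1)$ by
\[
\frac{p}{1-p}=\frac{\eta(z)\,e^{-|u|^2/(2r^2)}}{\rho_b(z)\,(2\pi r^2)^{q/2}}.
\]
Then
\begin{equation}\label{law}
\left\|\frac{\Sigma_\sigma(x)}{\sigma^2}-I_d+\frac{p\,\sigma^2}{r^2}\left(P_N-(1-p)\frac{uu^T}{r^2}\right)\right\|\le C\frac{r}{R_0}.
\end{equation}

The case $R_0=\infty$, $u=0$ is Theorem 6.2 of \cite{MK}.

\hd{Proof.} Take $z=0$ and $r=1$, so that $\sigma\le1$. Write $L=L_b+L_s$ with $L_b=\varphi_\sigma*\rho_b$ and $L_s=\varphi_1*(\eta\vol_\M)$. We compare $L$ with the flat field
\[
L^0=\rho_b(0)+L_s^0,\qquad L^0_s(y)=\eta(0)(2\pi)^{-q/2}e^{-|P_Ny|^2/2}.
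\]
Below, $j\in\{0,1,2\}$ and all fields are evaluated at $x$. Since $|\rho_b(y)/\rho_b(0)-1|\le|y|e^{|y|}/R_0$, differentiating the kernel gives $\sigma^j|\nabla^j(L_b-\rho_b(0))|\le C\rho_b(0)/R_0$.

In the graph part of the integral $\nabla^jL_s$, replace $(t,F(t))$ by $(t,0)$, the Jacobian by $1$, and $\eta$ by $\eta(0)$. By (G) and the mean value theorem, the integrand changes by at most $C\eta(0)R_0^{-1}(1+|t|)^Ce^{C|t|-|t|^2/2}$. The rest of $\M$ and the rest of the tangent plane contribute at most $C\eta(0)e^{-cR_0^2}$, again by (G). As $|u|\le A$, we have $L_s^0\ge c\,\eta(0)$. Therefore
\[
\sigma^j|\nabla^j(L-L^0)|\le CL^0/R_0,\qquad \sigma^j|\nabla^jL^0|\le CL^0 .
\]
Replacing $L$ by $L^0$ thus changes \eqref{tweedie} by $O(1/R_0)$. Finally, $\nabla L^0/L^0=-pu$ and $\nabla^2L^0/L^0=p(uu^T-P_N)$. \hfill$\square$

\subsection{Curvature raises the threshold}

Fix $x\in\M$, and let $\II_{ij}$ be the normal vectors giving the second fundamental form at $x$ in an orthonormal tangent basis. Put $\hh=\sum_i\II_{ii}$ and $S=\sum_{i,j}\II_{ij}\II_{ij}^T$, and define, with the operator norm,
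\[
\Gamma=\frac{q+2}{4q}\Big(2\big\|(q+4)S+\hh\hh^T\big\|-2\tr S+|\hh|^2\Big).
\]

\hd{Theorem 2.2 (Curved threshold of the count).} Let $\M$ be fixed and of class $C^3$. Let $\eta,\rho_b$ be constant, with $\chi=\crit(q)(1+\gamma w^2)$ for a fixed $\gamma$. For a small constant $c_0=c_0(d)$, let $\mathcal W$ be the set of $\sigma\le c_0R_0$ at which the count at $x$ is $m$. For all sufficiently small $w$, the window $\mathcal W$ is non-empty if $\gamma>\Gamma$ and empty if $\gamma<\Gamma$.

\medskip
Since $\tr S\le q\|S\|$, we have $\Gamma>0$ unless $\II=0$. In $\R^3$, a filament of curvature $\kappa$ has $\Gamma=\frac{13}2\kappa^2$. A wall with principal curvatures $\kappa_1,\kappa_2$ has $\Gamma=6(\kappa_1^2+\kappa_2^2)+\frac94(\kappa_1+\kappa_2)^2$.

\hd{Proof.} Let $p_0$ be the value of $p$ for $u=0$ and $\chi=\crit$, and put $\Psi=p_0\sigma^2/r^2$. Both are functions of $v=w^2/r^2$. As in \cite{MK}, $\Psi-\frac12$ has the sign of $\crit(2\pi)^{-q/2}v^{q/2}(1-2v)-1$. Hence $\Psi$ has the unique maximum $1/2$ at $v_*=q/(2(q+2))$, where $1-p_0=2/(q+4)$. Also $\Psi\to0$ as $v\to0$ or $v\to1$. By \eqref{law}, if $c_0$ is small, the count is $d$ outside any fixed neighbourhood of $v_*$ once $w$ is small.

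Near $v_*$ we have $r\asymp w$. In (G), $F(t)=\frac12\II(t,t)+O(|t|^3)$, and the Jacobian is $1+\frac12\sum_i|\II(t,e_i)|^2+O(|t|^3)$. The kernel equals its flat value times $e^{-|F(t)|^2/(2r^2)}$. For $t\sim N(0,r^2I_m)$, odd moments vanish, and
\[
\E\,\II(t,t)=r^2\hh,\qquad \E\,\II(t,t)\II(t,t)^T=r^4(\hh\hh^T+2S).
\]
Integrating gives
\[
\frac{L_s}{L_s^0}=1+r^2\frac{2\tr S-|\hh|^2}{8}+O(r^3),\qquad \frac{\nabla L_s}{L_s}=\frac{\hh}{2}+O(r).
\]
Likewise, the normal block of $\nabla^2L_s/L_s$ is $-r^{-2}P_N+\frac14(\hh\hh^T+2S)+O(r)$, and its other blocks are $O(1)$.

In \eqref{tweedie}, the tangential block is then $I_m+O(w^2)$ and the mixed block is $O(w^2)$. The spectra of the two diagonal blocks are separated by a constant, so the mixed block moves the eigenvalues by $O(w^4)$. One minus the largest normal eigenvalue is therefore
\[
\Psi\cdot\Big[1+(1-p_0)\Big(\gamma w^2+r^2\frac{2\tr S-|\hh|^2}{8}\Big)-\frac{r^2}{4}\big\|2S+(1-p_0)\hh\hh^T\big\|+O(w^3)\Big].
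\]
The coefficient of $w^2$ in the bracket is continuous in $v$ and equals $2(\gamma-\Gamma)/(q+4)$ at $v_*$. If $\gamma>\Gamma$, the expression exceeds $1/2$ at $v_*$, and the count there is $m$. If $\gamma<\Gamma$, it is below $1/2$ on a fixed neighbourhood of $v_*$, and the count there exceeds $m$. \hfill$\square$

\subsection{The consistency conjecture}

The estimator of \cite[Definition 6.5]{MK} truncates the kernel at $\tau\sigma$ and divides the empirical spectrum by $C_d(\tau)$. Here $C_k(\tau)=\E[Z_1^2\mid |Z|\le\tau]$ for $Z\sim N(0,I_k)$. Among the grid scales with kernel mass at least $2$, it reports the count at the first two consecutive scales that agree.

\hd{Corollary 2.3 (Consistency on manifolds).} Let $d,m,\tau$ be fixed, and let everything else depend on $n$. Draw $n$ independent points with density proportional to $\lambda$ on a bounded region containing all the balls $B(x,\tau\sigma)$. Let the grid have between $2$ and $n$ scales, let $\overline W_{\min}$ be the smallest expected kernel mass, and let $z$ be a point of $\M$ nearest to $x$. Suppose that, uniformly over the grid,
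\[
\frac w\sigma\to0,\quad \frac{|x-z|}{\sigma}\to0,\quad\frac{\sigma}{R_0}\to0,\quad\frac{\rho_b(z)\sigma^q}{\eta(z)}\to0,\quad\frac{\overline W_{\min}}{\log n}\to\infty .
\]
Then almost surely the estimator equals $m$ for all large $n$.

\hd{Proof.} Take any sequence of grid scales. Move and rescale so that $z=0$, $\sigma=1$, $\eta(z)=1$ and the tangent plane $T$ is fixed. Then $x\to0$, $w\to0$ and $R_0\to\infty$, and the background tends to zero on bounded sets.

A continuous test function of compact support, convolved with $\varphi_w$, converges uniformly to itself and is bounded by $Ce^{-|y|^2/4}$. So (G) implies that $\lambda$ converges vaguely to Lebesgue measure on $T$. The truncation sphere is null for this measure. The corrected population spectrum therefore tends to $0$ in $q$ directions and to $C_m(\tau)/C_d(\tau)$ in $m$ directions. This ratio is at least $1$: condition on the last $q$ coordinates of $Z\in\R^d$, and use that $C_m$ is increasing.

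The empirical moments of orders $0,1,2$ are sums of independent bounded terms, with total variance at most a constant times the expected kernel mass. By Bernstein's and Weyl's inequalities, for large $n$ every scale has mass at least $2$ and count $m$, except with probability $Cne^{-c\overline W_{\min}}$. This bound is summable, and the Borel--Cantelli lemma applies. \hfill$\square$

\section{The sharp detectability threshold}

\subsection{Model, information and entropy}

We observe $n$ independent points $X_1,\dots,X_n$ in the window $B=B(x,\ell)$. A Poisson sample takes this form after conditioning on its size. Under complete spatial randomness (CSR), written $\Prob_0$, the points are uniform and the correct label is $d$. Under $\Prob_\M$ their density is proportional to $\rho_b+\eta\,\varphi_w*\vol_\M$, with constant $\rho_b$ and $\eta$, and the correct label is $\dim\M$.

For $0\le m\le d-1$, $R\in(0,\infty]$ and $\delta>0$, the class $\mathcal C_m$ consists of the patches
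\[
\M=\{x+U(t,F(t)):t\in\R^m,\ |t|\le2\ell\},\qquad F(t)=F_0+\sum_{|\nu|\ge2}F_\nu t^\nu+F_{\rm rem}(t)\in\R^q,
\]
where $U$ is any orthogonal matrix, $\nu$ is a multi-index, and
\[
|F_0|\le w\log(\ell/w),\qquad |F_\nu|_\infty\le R^{1-|\nu|},\qquad |F_{\rm rem}|\le\delta w,\qquad\Lip F_{\rm rem}\le\delta .
\]
The offset $F_0$ lets $x$ lie off the ridge. A compact real-analytic manifold has this form around each of its points, for some $R$ and all small $\ell$. The remainder admits compact $C^{K+1}$ manifolds, $K\ge1$, when $\ell$ is small and $\ell^{K+1}\ll w$. The flat model corresponds to $R=\infty$.

Let $\omega_k$ be the volume of the unit ball of $\R^k$, with $\omega_0=1$. Let $\varphi$ be the standard Gaussian density in the dimension of its argument, and put $\psi(s)=(1+s)\log(1+s)-s$. With $\rho=n/(\omega_d\ell^d)$ the mean intensity in the window, the \emph{information} is
\begin{equation}\label{info}
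I=\rho\,\omega_m\ell^mw^qJ_q(\chi),\qquad J_q(\chi)=\int_{\R^q}\psi(\chi\varphi(v))\,dv .
\end{equation}
The \emph{entropy} is
\begin{equation}\label{entropy}
\Lambda=q\sum_{k\ge1}\binom{m+k-1}{k}\log_+\frac{\ell^k}{R^{k-1}w},\qquad\text{and we set}\quad\Lambda_\alpha=\Lambda+\log\frac1\alpha .
\end{equation}
The term $k=1$ accounts for the unknown orientation, the term $k=2$ for the unknown curvature, and so on.

\subsection{A calibrated estimator}

Take $x=0$ and $\ell=1$, and let $\mu$ be the uniform probability on $B$. Fix a level $\alpha\in(0,1)$, a tolerance $\varepsilon\in(0,1)$ and an arbitrary upper bound $\bar\chi$ on the contrast. A \emph{template} $\theta$ is specified by the following data.
\begin{itemize}
\item A dimension $m\in\{0,\dots,d-1\}$, with $q=d-m$.
\item An integer $j\ge1$, which gives the width $w_j=e^{-\sqrt j}$.
\item An integer $i\ge1$, which gives the contrast $\chi_\theta=(i/(nw_j^q))^{1/2}$. We require $\chi_\theta\le\bar\chi$.
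\item A frame $U\in\mathcal U_{m,j}$. Here $\mathcal U_{m,j}$ is a fixed set of at most $C(j/w_j)^{mq}$ orthogonal matrices, $C=C(d)$, whose first $m$ columns span a $(w_j/j)$-net of the Grassmannian.
\item A degree $k\ge0$ and vectors $z_\nu\in\mathbb Z^q$ for $|\nu|\le k$, which give $P(t)=(w_j/j)\sum_\nu(2d)^{-|\nu|}z_\nu t^\nu$. We require $|P|\le1/4$ and $\Lip P\le1$ on the unit ball of $\R^m$.
\end{itemize}
Writing $U^Ty=(y_T,y_N)\in\R^m\times\R^q$, put
\[
g_\theta(y)=\chi_\theta\,\varphi\!\left(\frac{y_N-P(y_T)}{w_j}\right),\qquad f_\theta=\frac{1+g_\theta}{1+\int g_\theta\,d\mu}.
\]
Define $\iota$ by requiring $e^{-\iota(z)}$ to be the probability on $\mathbb Z$ proportional to $(2+|z|)^{-1}\log^{-2}(2+|z|)$. The code length of $\theta$ is
\[
\len(\theta)=\log d+\iota(j)+\iota(i)+\iota(k)+\log|\mathcal U_{m,j}|+\sum_{|\nu|\le k}\sum_{l=1}^q\iota(z_{\nu,l}).
\]
By construction, $\sum_\theta e^{-\len(\theta)}\le1$.

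\hd{Definition 3.1 (Penalized local dimension).} The score of a template is
\[
\mathcal S(\theta)=\sum_{l=1}^n\log f_\theta(X_l)-\Big(1+\frac\varepsilon2\Big)\len(\theta).
\]
If no score exceeds $\log(1/\alpha)$, set $\hat m=d$. Otherwise let $\hat m$ be the dimension of a template with the highest score.

\medskip
Since $f_\theta\le1+\bar\chi$, a template with positive score has $\len(\theta)\le n\log(1+\bar\chi)$. The search is therefore finite.

\subsection{The main theorem}

\hd{Theorem 3.2 (Sharp detectability threshold).}
\begin{itemize}
\item[(a)] For every $n$, $\Prob_0\{\hat m\ne d\}\le\alpha$.
\end{itemize}
Moreover, there are $\delta,c_\varepsilon>0$, depending only on $d$, $\varepsilon$ and $\bar\chi$, such that the following hold for all $n$ and $\alpha$ whenever $w\le\delta\ell$, $\ell\le\delta R$ and $0<\chi\le\bar\chi$.
\begin{itemize}
\item[(b)] If $1\le m\le d-1$ and $I\ge(1+\varepsilon)\Lambda_\alpha$, then
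\[
\sup_{\M\in\mathcal C_m}\Prob_\M\{\hat m\ne m\}\le2e^{-c_\varepsilon I}.
\]
The same holds for $m=0$ if in addition $I\ge\varepsilon\log(\ell/w)$.
\item[(c)] If $1\le m\le d-1$ and $I\le(1-\varepsilon)\Lambda_\alpha$, then every rule $\tilde m$ with $\Prob_0\{\tilde m\ne d\}\le\alpha$ satisfies
\[
\inf_{\M\in\mathcal C_m}\Prob_\M\{\tilde m\ne d\}\le\alpha+\varepsilon,
\]
even if it is given all the parameters of the model except $\M$.
\end{itemize}

\hd{Proof of (a).} Under CSR, $\prod_lf_\theta(X_l)$ has mean $1$. Markov's inequality gives $\Prob_0\{\mathcal S(\theta)>\log(1/\alpha)\}\le\alpha e^{-\len(\theta)}$. Sum over $\theta$. \hfill$\square$

\medskip
Part (b) is proved in Appendix A. It rests on the near-orthogonality of tubes of different dimensions. Part (c) is proved in Appendix B. The difficulty there is that two manifolds of high degree can stay within distance $w$ of each other on part of the window. We control such partial overlaps by a Remez inequality, applied at a degree chosen according to the size of the overlap.

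\subsection{Consequences}

\hd{The sharp contrast.} Let $\chi_\sharp$ solve $I=\Lambda_\alpha$. The function $J_q$ is convex and increasing, with $J_q(0)=0$. Within the range of the theorem, (b) therefore applies for $\chi\ge(1+\varepsilon)\chi_\sharp$ and (c) for $\chi\le(1-\varepsilon)\chi_\sharp$. Since $\psi(s)\sim s^2/2$ at zero,
\[
\chi_\sharp\sim\left(\frac{2(4\pi)^{q/2}\Lambda_\alpha}{\rho\,\omega_m\ell^mw^q}\right)^{1/2}
\]
whenever the right side tends to zero. For a filament in $\R^3$, the constant $16\pi$ is thus replaced by $\sqrt{4\pi\Lambda_\alpha/(\rho\,\ell w^2)}$. With $a=\log(\ell/w)$ and $b=\log(R/\ell)$, the entropy $\Lambda$ in $\R^3$ is as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $a\le b$ & $b\le a\le2b$ & $a/b\to\infty$\\
\hline
filament & $2a$ & $4a-2b$ & $\sim a^2/b$\\
wall & $2a$ & $5a-3b$ & $\sim a^3/(6b^2)$\\
\hline
\end{tabular}
\end{center}
A map of $N$ fixed locations is calibrated simultaneously by using the level $\alpha/N$, which adds $\log N$ to $\Lambda_\alpha$.

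\hd{The error exponent.} By Lemma A.1, the Kullback--Leibler divergence $\mathrm{KL}(\Prob_0\|\Prob_\M)$ is at most $CI$. Apply the data processing inequality to the event $\{\tilde m=d\}$. Every rule of level $\alpha\le1/2$ then satisfies $\Prob_\M\{\tilde m=d\}\ge\frac14e^{-2CI}$. The exponent in (b) is therefore of the best possible order.

\hd{Complete manifolds.} The proof of (b) uses the sampling density only through \eqref{L2} and its positive upper and lower bounds. These are unaffected if a non-negative term of size at most $\chi\rho_b(w/\ell)^d$ is added to the intensity. For a fixed compact manifold and small $\ell$, the part outside the patch contributes $O(\chi\rho_be^{-c\ell^2/w^2})$ on $B$. So (b) also holds when the whole manifold emits points, once $w/\ell$ is small enough.

\section{Limitations}

Theorem 3.2 assumes a Gaussian profile, constant densities within the window, bounded contrast and $w\ll\ell\ll R$. Its lower bound concerns rules that see only the window. It does not cover manifolds that are merely $C^2$ in windows much longer than $\sqrt{R_0w}$, and for clusters ($m=0$) it gives only a sufficient condition. Boundaries and junctions are excluded throughout.

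We have not computed $\delta$, and we report no numerical experiments. The search in Definition 3.1 is exhaustive and far more expensive than the eigenvalue count.

\section{Conclusion}

The contamination law extends to curved manifolds, and the eigenvalue count is consistent on them. Its critical contrast increases with curvature by an explicit amount. That contrast is a property of the count. Over all estimators, the limit is the balance $I=\Lambda+\log(1/\alpha)$, at which detection and identification of the dimension become possible together.

It remains open whether a fast algorithm attains the same constant, and how the threshold changes when the background is unknown and non-uniform.

\appendix

\section{Proof of Theorem 3.2(b)}

In both appendices $x=0$ and $\ell=1$, and norms and inner products of functions are those of $L^2(\mu)$. Constants $c,C$ depend only on $d$ and $\bar\chi$. The symbol $o(1)$ denotes a quantity tending to zero with $\delta$, uniformly in everything except $d,\bar\chi,\varepsilon$. Put
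\[
a=\log\frac1w,\quad b=\log R,\quad k_*=\Big\lfloor1+\frac ab\Big\rfloor,\quad n_k=\binom{m+k-1}k,\quad\zeta=\chi w^{q/2}.
\]
Then $a,b\ge\log(1/\delta)$, so $k_*=o(a)$. If $R=\infty$, then $k_*=1$ and we read $0\cdot b$ as $0$. For $m\ge1$,
\begin{equation}\label{size}
\Lambda=q\sum_{k=1}^{k_*}n_k\,[a-(k-1)b]\asymp a\,k_*^m,\qquad\Lambda\ge a .
\end{equation}
Indeed $n_k\asymp k^{m-1}$, every bracket lies in $[0,a]$, and those with $k-1\le(k_*-1)/2$ are at least $a/2$.

For a graph of $F$ in a given frame, write $\xi(y)=y_N-F(y_T)$ and $g_0=\chi\varphi(\xi/w)$. The sampling density with respect to $\mu$ is
\[
f=\frac{1+g}{1+\int g\,d\mu},\qquad g=\chi w^q\,\varphi_w*\vol_\M .
\]

\hd{Lemma A.1 (Profile and information).} Let $\M$ be the graph of $F$ over a set containing $\{|t|\le3/2\}$, with $\sup|F|+\Lip F=o(1)$. This includes all members of $\mathcal C_m$. Then $g\le C\chi e^{-|\xi|^2/(4w^2)}$ and $c\le f\le C$ on $B$. Moreover,
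\begin{equation}\label{L2}
\|f-1-g_0\|=o(\zeta),\qquad\|g_0\|\asymp\zeta,\qquad n\int f\log f\,d\mu=(1+o(1))I\asymp n\zeta^2 .
\end{equation}

\hd{Proof.} Let $y\in B$, $t=y_T$ and $v=\xi(y)/w$. Then
\[
g(y)=\chi\int\varphi(z)\,\varphi\Big(v-\frac{F(t+wz)-F(t)}{w}\Big)\operatorname{Jac}(t+wz)\,dz,
\]
where the domain contains $\{|z|\le1/(2w)\}$. The Jacobian is $1+o(1)$, and the shift of $v$ is at most $o(1)|z|$. If $|s|\le|z|/2$, then $|v-s|^2\ge\frac34|v|^2-\frac34|z|^2$. The mean value theorem now gives $|g-g_0|\le o(1)\chi e^{-|v|^2/4}$.

The pointwise bounds follow, and so does $\int g\,d\mu\le C\chi w^q=o(\zeta)$. Hence $\|f-1-g_0\|=o(\zeta)$. Substituting $y_N=F(t)+wv$ gives $\|g_0\|\asymp\zeta$ and
\[
n\int\psi(g_0)\,d\mu=\frac{nw^q}{\omega_d}\iint\mathbf 1\{|t|^2+|F(t)+wv|^2\le1\}\,\psi(\chi\varphi(v))\,dv\,dt=(1+o(1))I .
\]
The estimate is uniform in $\chi\le\bar\chi$ because $\psi(\chi\varphi)\asymp\chi^2\varphi^2$. The same fact gives $I\asymp n\zeta^2$. Finally, $\int f\log f\,d\mu=\int\psi(f-1)\,d\mu$, and $|\psi(s)-\psi(s')|\le C(|s|+|s'|)|s-s'|$ on the relevant range. The Cauchy--Schwarz inequality completes the proof. \hfill$\square$

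\hd{Lemma A.2 (Tubes of different dimensions).} For $l=1,2$, let $g_l=\chi_l\varphi(\xi_l/w_l)$, where $w_l\le1$ and $\xi_l$ comes from a $1$-Lipschitz graph of codimension $q_l\ge1$ over the unit ball. The two frames are arbitrary. If $q_1\ne q_2$, then
\[
\langle g_1,g_2\rangle\le C\min(w_1,w_2)^{1/2}\,\chi_1w_1^{q_1/2}\,\chi_2w_2^{q_2/2}.
\]

\hd{Proof.} Assume $q_1>q_2$, and let $w_-$ and $w_+$ be the smaller and larger widths. Let $s_1,s_2\ge1$ be integers. The set $B\cap\{|\xi_1|\le s_1w_1\}$ is covered by $Cs_1^{q_1}w_1^{q_1-d}$ balls of radius $w_1$. By Fubini's theorem, each ball meets $B\cap\{|\xi_2|\le s_2w_2\}$ in volume at most $Cs_2^{q_2}w_1^{d-q_2}w_-^{q_2}$. Summing over $s_1,s_2$ with Gaussian weights gives
\[
\frac{\langle g_1,g_2\rangle}{\chi_1\chi_2}\le Cw_1^{q_1-q_2}w_-^{q_2}=Cw_1^{q_1/2}w_2^{q_2/2}\cdot w_1^{(q_1-q_2)/2}\Big(\frac{w_-}{w_+}\Big)^{q_2/2}.
\]
The factor after the dot is at most $(w_1w_-/w_+)^{1/2}\le w_-^{1/2}$. \hfill$\square$

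\medskip
Now fix $\M\in\mathcal C_m$. In all cases of (b) we have $I\ge\Lambda$ and $I\ge\varepsilon a$.

\hd{Step 1: an accurate template.} Choose $j=\lceil a^2\rceil$ and $i=\lfloor nw_j^q\chi^2\rfloor$. Then $w_j/w=1+o(1)$ and $i\asymp I$. The resulting contrast is $(1+o(1))\chi$ and is at most $\chi$.

Choose $U'\in\mathcal U_{m,j}$ whose $m$-plane is within $w_j/j$ of that of $U$. Multiplying $U$ by a block-diagonal orthogonal matrix, we may assume that $\|U-U'\|\le Cw/j$. This changes neither $\M$ nor $g_0$. The transformed series still has no linear term. Its coefficients of degree $k\ge2$ are at most $C^kR^{1-k}$, since there are at most $d^k$ monomials of degree $k$ and each becomes a product of $k$ unit linear forms.

Discard $F_{\rm rem}$, and round every coefficient of degree $k$ toward zero on the mesh $(w_j/j)(2d)^{-k}$. The integers obtained satisfy $|z|\le Caj$ in degree $0$, vanish in degree $1$, and satisfy
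\begin{equation}\label{coef}
|z|\le C^kj\,e^{a-(k-1)b}\qquad\text{in degree }k\ge2 .
\end{equation}
They vanish once $(k-1)(b-C)>a+C\log a$, and in particular for $k>3k_*$. We obtain a polynomial $P$ of degree at most $3k_*$.

On the unit ball, the rounding error and its gradient are $O(w/j)$. So $P$ is admissible, and these choices define a template $\theta_*$. Its normal coordinate differs from $\xi$ by at most $Cw/j+\delta w=o(w)$ on $B$. Thus $\|g_{\theta_*}-g_0\|=o(\zeta)$. Using \eqref{L2} and $\int g_{\theta_*}d\mu=o(\zeta)$, we get
\begin{equation}\label{close}
\|f_{\theta_*}-f\|=o(\zeta).
\end{equation}

\hd{Step 2: its code length.} The frame costs at most $mqa+C\log a$, which is the first term of $\Lambda$ up to $o(a)$. The integers $j,k$ and the coefficients of degrees $0$ and $1$ cost $O(\log a)$. Also $\iota(i)=O(\log I)$. By \eqref{coef} and $k_*=o(a)$, a coefficient of degree $2\le k\le3k_*$ costs at most $[a-(k-1)b]_++o(a)$. There are at most $Ck_*^m$ such coefficients, and none if $m=0$. By \eqref{size},
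\[
\len(\theta_*)\le\Lambda+o(I).
\]

\hd{Step 3: its score.} By \eqref{close}, $\int f\log(f/f_{\theta_*})\,d\mu\le C\|f-f_{\theta_*}\|^2=o(\zeta^2)$. So $\sum_l\log f_{\theta_*}(X_l)$ has mean $(1+o(1))I$. Its terms are bounded by $C$, and its variance is at most $Cn\|f_{\theta_*}-1\|^2\le CI$. By Bernstein's inequality it exceeds $(1-\varepsilon/10)I$, except with probability $e^{-c_\varepsilon I}$. Also $(1+\varepsilon/2)\Lambda_\alpha\le(1-\varepsilon/4)I$. On this event, for small $\delta$,
\begin{equation}\label{good}
\mathcal S(\theta_*)\ge\log(1/\alpha)+\varepsilon I/8 .
\end{equation}

\hd{Step 4: templates of the wrong dimension.} Let $\theta$ have codimension $q'\ne q$, width $w'\le1/e$ and normal coordinate $\xi'$. Consider the two sets
\[
\{|y_T|\le\tfrac14,\ |\xi'|\le w'/4\}\qquad\text{and}\qquad\{|y_T|\le\tfrac14,\ \tfrac12\le|\xi'|\le\tfrac35\}.
\]
Both lie in $B$, and their measures are at least $c\,w'^{q'}$ and $c$. The values of $g_\theta$ on the first exceed those on the second by at least $c\chi_\theta$. Hence the variance of $g_\theta$ is at least $c\chi_\theta^2w'^{q'}$, and $\Delta=\|f_\theta-1\|$ satisfies $\Delta\ge c\chi_\theta w'^{q'/2}$. Lemma A.2 gives $\langle g_0,g_\theta\rangle\le Cw^{1/2}\zeta\Delta$.

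Let $\beta=1/(1+\varepsilon/2)$. Since $f_\theta$ is a bounded density, strict concavity gives $\int f_\theta^\beta\,d\mu\le1-c\varepsilon\Delta^2$. Moreover, $f_\theta^\beta-1\le g_\theta$ and $|f_\theta^\beta-1|\le|f_\theta-1|$. Therefore
\begin{align*}
\int f f_\theta^\beta\,d\mu&=\int f_\theta^\beta\,d\mu+\langle f-1,f_\theta^\beta-1\rangle\\
&\le1-c\varepsilon\Delta^2+\langle g_0,g_\theta\rangle+\|f-1-g_0\|\,\Delta\\
&\le1-c\varepsilon\Delta^2+o(\zeta)\Delta\le1+o(\zeta^2),
\end{align*}
uniformly in $\theta$. Markov's inequality applied to $e^{\beta\mathcal S(\theta)}$ yields
\[
\Prob_\M\{\mathcal S(\theta)\ge\varepsilon I/8\}\le\exp\big(-\len(\theta)-\beta\varepsilon I/8+o(I)\big).
\]
The sum over all templates of the wrong dimension is at most $e^{-c_\varepsilon I}$. If none of them reaches $\varepsilon I/8$ and \eqref{good} holds, then $\hat m=m$. \hfill$\square$

\section{Proof of Theorem 3.2(c)}

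We draw a random polynomial $F(t)=\sum_{1\le|\nu|\le k_*}F_\nu t^\nu$ with values in $\R^q$. Its scalar coefficients are independent, and those of degree $k$ are uniform on $[-h_k,h_k]$, where
\[
h_1=1/a,\qquad h_k=(C_0R)^{1-k}\quad(k\ge2).
\]
On $\{|t|\le3\}$ we have $\sup|F|+\Lip F=o(1)$.

\hd{Lemma B.1 (The prior lies in the class).} For a suitable $C_0=C_0(d)\ge1$ and small $\delta$, the graph of $F$ contains a patch $\M_F\in\mathcal C_m$. This patch lies over a set that contains $\{|t|\le3/2\}$ and is contained in $\{|t|\le3\}$.

\hd{Proof.} If $R=\infty$, the graph is a plane and the claim is clear. Otherwise let $\widehat F(t)=F(C_0Rt)/(C_0R)$. Its coefficients are at most $1$. So $\widehat F$ and $D\widehat F$ are bounded on a complex ball of radius $c_1$, with the radius and the bounds depending only on $d$.

Let $U$ be a rotation taking $\R^m\times\{0\}$ to the tangent plane at $0$, with $\|U-I_d\|=o(1)$. On the complex ball, the map $t\mapsto(U^T(t,\widehat F(t)))_T$ has derivative $I_m+o(1)$. By the contraction principle, it has a holomorphic inverse on the ball of radius $c_1/2$, which is real at real points.

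In the frame $U$, the graph is thus given by a bounded holomorphic map vanishing to second order at $0$. By Cauchy's estimates, its coefficients of degree $k\ge2$ are at most $C_2^{k+1}\le C_2^{3(k-1)}$, for some $C_2=C_2(d)\ge1$. Take $C_0=C_2^3$ and undo the scaling. The coefficients are then at most $R^{1-k}$. The part of the graph over the tangent ball of radius $2$ is the required patch. \hfill$\square$

\medskip
For independent copies $F,F'$, define the overlap
\[
\Omega=\frac1{\omega_m}\int_{|t|\le1}\exp\Big(-\frac{|F(t)-F'(t)|^2}{8w^2}\Big)dt\in[0,1].
\]
We use the Remez inequality of Brudnyi and Ganzburg \cite{BG}. If $Q$ is a real polynomial of degree at most $k$, and $E$ is a subset of the unit ball of $\R^m$ with relative measure $|E|>0$, then $\sup_{|t|\le1}|Q|\le(4m/|E|)^k\sup_E|Q|$. Also, the coefficients of a one-variable polynomial of degree at most $k$ are bounded by $(1+\sqrt2)^k$ times its supremum on $[-1,1]$. Applying this in each variable on an inscribed cube gives
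\begin{equation}\label{remez}
\max_\nu|Q_\nu|\le(C/|E|)^k\sup_E|Q| .
\end{equation}

\hd{Lemma B.2 (Partial overlaps).} For $0<y\le1$ and every $1\le k\le k_*$,
\[
\Prob\{\Omega\ge y\}\le\frac8{y^2}\exp\Big(-q\sum_{i=1}^kn_i\Big[a-(i-1)b-Ck\log\frac2y-\log a\Big]\Big).
\]

\hd{Proof.} Condition on $F'$ and on the coefficients of $F$ of degree above $k$. Let $P$ be the remaining part of $F$, and let $\mathcal A$ be the set of $P$ for which $\Omega\ge y$. We may assume that $\Prob(\mathcal A)>0$. For $P\in\mathcal A$, the set
\[
E_P=\big\{|t|\le1:|F(t)-F'(t)|\le w\sqrt{8\log(2/y)}\big\}
\]
has relative measure at least $y/2$, because the integrand of $\Omega$ is below $y/2$ outside it.

Draw $P_1,P_2$ independently from the law of $P$ conditioned on $\mathcal A$. By Fubini's theorem and Jensen's inequality, $\E|E_{P_1}\cap E_{P_2}|\ge y^2/4$. Hence $|E_{P_1}\cap E_{P_2}|\ge y^2/8$ with probability at least $y^2/8$.

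On this intersection the conditioned terms cancel, and $|P_1-P_2|\le2w\sqrt{8\log(2/y)}$. When the intersection has measure at least $y^2/8$, \eqref{remez} shows that every coefficient of $P_1-P_2$ is at most $w(2/y)^{Ck}$ in absolute value. Bounding the probability of this event for fixed $P_1$ gives
\[
\frac{y^2}8\le\frac1{\Prob(\mathcal A)}\prod_{i=1}^k\Big(\frac{w(2/y)^{Ck}}{h_i}\Big)^{qn_i}.
\]
Finally, $\log(h_i/w)\ge a-(i-1)b-Ck-\log a$. Rearrange, and remove the conditioning. \hfill$\square$

\hd{Lemma B.3 (Exponential moments of the overlap).} Given $C_1>0$, every sufficiently small fixed $y_1>0$ satisfies
\[
\Prob\{\Omega\ge y_1\}\le e^{-(1-o(1))\Lambda},\qquad\E\big[e^{C_1\Lambda\Omega}\,\mathbf 1\{\Omega<y_1\}\big]\le1+o(1).
\]

\hd{Proof.} For the first bound, take $k=k_*$ in Lemma B.2. Each bracket differs from that in \eqref{size} by $o(a)$, and $\sum_{i\le k_*}n_i\le Ck_*^m$. The total loss is $o(\Lambda)$.

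For the second bound, the event $\{\Omega\le\Lambda^{-2}\}$ contributes at most $e^{C_1/\Lambda}=1+o(1)$. Cover the rest by the events $\{y\le\Omega<2y\}$, where $y=y_12^{-l}\ge\Lambda^{-2}/2$ and $l\ge1$. Since $\Lambda\le Ca^{m+1}$, there are $O(\log a)$ such events, and $\log(2/y)=O(\log a)$ for each.

Assume $\log(2/y_1)\ge8$, and choose
\[
k=\big\lceil k_*/\log(2/y)\big\rceil\le k_* .
\]
If $k\ge2$, then $k_*>8$. In that case $k_*\le2a/b$, and so $(k-1)b\le k_*b/8\le a/4$. The bound $(k-1)b\le a/4$ is trivial if $k=1$. Also $k\log(2/y)\le k_*+\log(2/y)=o(a)$. Every bracket in Lemma B.2 is therefore at least $a/2$. Absorbing the factor $8/y^2$, we get
\[
\Prob\{\Omega\ge y\}\le e^{-c\,a k^m}.
\]
On the other hand, \eqref{size} gives $2C_1\Lambda y\le CC_1\,ak^m\,y\log^m(2/y)$. This is at most $c\,ak^m/2$ if $y_1$ is small in terms of $C_1$ and $d$. Each event then contributes at most $e^{-ca/2}$, and their total is $o(1)$. \hfill$\square$

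\medskip
Let $g_F$, $f_F$ and $\Prob_F$ correspond to $\M_F$. Lemma A.1 applies to them in the original frame. Put $Z_F=\prod_lf_F(X_l)$, and define
\[
G_F=\{\log Z_F\le(1-\varepsilon/2)\Lambda_\alpha\},\qquad Z=\int Z_F\mathbf 1_{G_F}\,d\Pi(F),
\]
where $\Pi$ is the law of $F$.

\hd{Step 1: first moment.} Under $\Prob_F$, the variable $\log Z_F$ has mean at most $(1-\varepsilon+o(1))\Lambda_\alpha$ and variance at most $CI\le C\Lambda_\alpha$. Since $\Lambda_\alpha\ge a$, Chebyshev's inequality gives $\Prob_F(G_F^c)=o(1)$, uniformly in $F$. Hence $\E_0Z=1-o(1)$.

\hd{Step 2: second moment.} Expanding the product gives $\int f_Ff_{F'}\,d\mu\le1+\langle g_F,g_{F'}\rangle$. Insert the pointwise bound of Lemma A.1 and integrate over $y_N$. This gives $n\langle g_F,g_{F'}\rangle\le Cn\zeta^2\Omega\le C_1\Lambda_\alpha\Omega$, with $C_1=C_1(d,\bar\chi)$. Therefore
\[
\E_0\big[Z_F\mathbf 1_{G_F}Z_{F'}\mathbf 1_{G_{F'}}\big]\le\min\big\{e^{C_1\Lambda_\alpha\Omega},\ e^{(1-\varepsilon/2)\Lambda_\alpha}\big\}.
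\]
Fix $y_1$ as in Lemma B.3, small enough that $s=C_1y_1\le\varepsilon^2/2$. Use the first bound when $\Omega<y_1$ and the second otherwise. Then
\[
\E_0Z^2\le(1+o(1))\alpha^{-s}+e^{(1-\varepsilon/2)\Lambda_\alpha-(1-o(1))\Lambda}.
\]
The last term multiplied by $\alpha$ is $e^{-\varepsilon\Lambda_\alpha/2+o(\Lambda)}=o(1)$. Also $\alpha^{1-s}-\alpha\le s\,\alpha^{1-s}\log(1/\alpha)\le s$, because $s\le1/2$. Together with Step 1,
\[
\alpha\,\E_0(Z-1)^2\le\varepsilon^2/2+o(1).
\]

\hd{Step 3: power.} Let $A=\{\tilde m\ne d\}$, so that $\Prob_0(A)\le\alpha$. By Step 1 and the Cauchy--Schwarz inequality,
\[
\int\Prob_F(A)\,d\Pi(F)\le o(1)+\E_0[Z\mathbf 1_A]\le o(1)+\alpha+\sqrt{\alpha\,\E_0(Z-1)^2}.
\]
For small $\delta$ the right side is at most $\alpha+\varepsilon$. Every $\M_F$ belongs to $\mathcal C_m$, so (c) follows. \hfill$\square$

\end{document}
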